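# The price of bounded coefficients in frame approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame approximation by a truncated singular value decomposition (TSVD) with threshold $\epsilon$ can produce coefficients of size $\epsilon^{-1/2}$. Adcock and Seifi gave methods that keep the coefficients small and typically lose little accuracy. We determine the worst-case cost of small coefficients for Legendre frames with convex index sets on a Lipschitz domain $\Omega\Subset(-1,1)^d$. Let $\epsilon$ be small, let the degree $n$ be large depending on $\epsilon$, and let $\lambda\ge\lambda_0>1$. Every method of degree $\lambda n$ that attains the TSVD error bound of degree $n$ must, for some function of unit norm, have coefficients of norm at least a constant times

$$
\epsilon^{-\theta/2}\Big(1+\frac\theta2\log\frac1\epsilon\Big)^{-(1+\theta)/2},\qquad \theta=\frac{\arctan(1/\sqrt\lambda)}{\arctan\sqrt\lambda}.
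$$

On $C^1$ domains this is sharp up to a constant, and a linear method attains it with at most twice the error bound. On every such Lipschitz domain, keeping the coefficient norm below a fixed $c>1$ costs a factor of exact order $\log^2(1/\epsilon)$ in the degree.

**Keywords:** frames, function approximation, lower bounds, singular value decomposition, harmonic measure

**AMS subject classifications:** 42C15, 41A10, 41A17, 30H10

## 1 Introduction

A simple way to approximate a function on an irregular domain is to restrict an orthonormal basis from a surrounding box. The restricted functions form a frame. Their Gram matrices are very ill-conditioned, but regularization yields accurate approximations [1, 2, 3].

The regularized coefficients may nevertheless be large before the asymptotic regime is reached. Adcock and Seifi [5] addressed this with two adaptive truncation rules, ASVD1 and ASVD2. In their experiments the coefficients stay small, usually at little cost in accuracy. Their error bounds are conditional on the existence of a good approximation with small coefficients.

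In this paper we ask whether some better method could keep the TSVD error guarantee for every function while bounding the coefficients. It cannot, unless it uses many more frame elements. We determine how many more.

### 1.1 Background

Let $\mathcal T_n$ be the synthesis operator of the frame elements of degree at most $n$, and let $\mathbf G_n=\mathcal T_n^*\mathcal T_n$. The TSVD approximation $\mathcal P_n^\epsilon f=\mathcal T_n\mathbf x^\epsilon$ is the orthogonal projection obtained by discarding the eigenvalues of $\mathbf G_n$ that are at most $\epsilon$. By [1] (see also [5, §5.1]),

$$
\|f-\mathcal P_n^\epsilon f\|\le E_{n,\epsilon}(f),\qquad \sqrt\epsilon\,\|\mathbf x^\epsilon\|\le E_{n,\epsilon}(f),\tag{1.1}
$$

where

$$
E_{n,\epsilon}(f)=\min_{\mathbf z}\big\{\|f-\mathcal T_n\mathbf z\|+\sqrt\epsilon\,\|\mathbf z\|\big\}.
$$

We study the smallest coefficient bound that is compatible with this accuracy when degree $m\ge n$ is allowed:

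$$
\mathcal C(n,m,\epsilon)=\sup_{\|f\|=1}\ \min\big\{\|\mathbf x\|:\ \|f-\mathcal T_m\mathbf x\|\le E_{n,\epsilon}(f)\big\}.\tag{1.2}
$$

This quantity is nonincreasing in $m$ and is at most $\epsilon^{-1/2}$. A lower bound for it applies to all methods, linear or not, including those that match the actual TSVD error.

### 1.2 New contributions

We consider Legendre frames on domains $\Omega\Subset(-1,1)^d$, with convex index sets as in §2.1. For $\lambda\ge1$, put

$$
L=\frac12\log\frac1\epsilon,\qquad \theta=\frac{\arctan(1/\sqrt\lambda)}{\arctan\sqrt\lambda},\qquad \Psi(\lambda,\epsilon)=\frac{e^{\theta L}}{(1+\theta L)^{(1+\theta)/2}}.\tag{1.3}
$$

For a $C^1$ domain we prove that

$$
\mathcal C(n,\lambda n,\epsilon)\asymp\Psi(\lambda,\epsilon),\tag{1.4}
$$

uniformly for $\lambda\ge\lambda_0>1$, small $\epsilon$ and $n\ge n_0(\epsilon)$. The function $\Psi$ does not depend on the dimension, the domain or the shape of the index set. The threshold $n_0(\epsilon)$ is $O(L^2)$ in one dimension and $O(L^5)$ for $C^2$ domains.

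The lower bound in (1.4) holds for all Lipschitz domains (Theorem 5.1). The upper bound comes from a fixed matrix applied to the coefficients (Theorem 5.2). Thus adaptivity gives no advantage in the worst case, beyond constants in the coefficient norm and the error.

For Lipschitz domains and any fixed $c>1$, we also show that the least degree factor giving $\mathcal C\le c$ for large $n$ has order $\log^2(1/\epsilon)$ (Corollary 5.5). If the degree factor is held fixed instead, the worst-case error of every bounded-coefficient method stays above a level independent of $\epsilon$, on functions that TSVD approximates to $O(\sqrt\epsilon)$ (Corollary 5.4).

### 1.3 Remarks

The closest earlier results are the upper bounds in [1, 5]. The transient growth of coefficients was analyzed for Fourier extensions in [4]. Herremans and Huybrechs [11] prove lower bounds under models of rounding error, which support $E_{n,\epsilon}$ as a benchmark. The papers [2, 6] increase the amount of *data* for a fixed approximation space, whereas we enlarge the space. The boundary scale $1/(n\log(1/\epsilon))$ in Lemma 6.3 also appears in the sampling theorem of Adcock and Shadrin [6]. Wu [14] recently found a sharp trade-off between degree and uniform norm for the single function $1/x$. We know of no earlier lower bound for (1.2).

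Several of our tools are classical. The model problem in §6.1 is a bounded extremal problem in a Hardy space, of the kind studied in [8], and we use Carleman's exponential weights [7]. The weight $W$ is familiar from the spectral theory of the finite Hilbert transform [13]. Local comparison of polynomials with band-limited functions is used, for example, in [12]. Multiplication by a polynomial cutoff, as in Theorem 5.3, is a standard device; see [10].

Our results concern the worst case in exact arithmetic. The extremal functions depend on $n$, so there is no conflict with the experiments of [5] or with its limit theorem for a fixed function. We do not estimate the constants numerically.

## 2 Preliminaries

We write $\|\cdot\|_V$ for the $L^2(V)$-norm. A norm without a subscript is the Euclidean norm of a vector, an operator norm, or the $L^2$-norm of a function on its domain. The symbols $\lesssim$, $\asymp$ and $C$ hide constants that depend only on $\Omega$, $K$ and $\lambda_0$, unless stated otherwise.

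### 2.1 Legendre frames

Let $D=(-1,1)^d$. Throughout, $\Omega$ is a nonempty open set with Lipschitz boundary and $\overline\Omega\subset D$. The orthonormal tensor Legendre polynomials $\phi_k$ on $D$, $k\in\mathbb N_0^d$, restrict to a Parseval frame for $L^2(\Omega)$.

Fix a compact convex set $K\subset\mathbb R^d$ with nonempty interior that is invariant under sign changes of the coordinates. For real $n>0$, set

$$
I_n=nK\cap\mathbb N_0^d,\qquad \mathbb P_n=\operatorname{span}\{\phi_k:k\in I_n\},\qquad \mathcal T_n\mathbf z=\sum_{k\in I_n}z_k\phi_k\big|_\Omega .
$$

This includes total, Euclidean and maximum degree. If $p\in\mathbb P_n$ has coefficients $\mathbf z$, then $\|\mathbf z\|=\|p\|_D$. In particular, $\|\mathcal T_n\|\le1$. Multiplying a large degree by $\lambda$ multiplies the number of terms by about $\lambda^d$.

Since $I_n$ is a lower set, the coordinatewise substitution $t=\cos x$ maps $\mathbb P_n$ onto the trigonometric polynomials with spectrum in $nK$ that are even in each variable. Put

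$$
Q=(0,\pi)^d,\qquad U=\{x\in Q:\cos x\in\Omega\}.
$$

Then $\overline U\subset Q$, the boundary of $U$ is as regular as that of $\Omega$, and $\|f\circ\cos\|_U\asymp\|f\|_\Omega$.

### 2.2 A reformulation

**Lemma 2.1.** *$\mathcal C(n,m,\epsilon)$ is the least $c$ such that, for every $\mathbf z\in\mathbb C^{I_n}$, some $\mathbf x\in\mathbb C^{I_m}$ satisfies*

$$
\|\mathbf x\|\le c\,\|\mathcal T_n\mathbf z\|,\qquad \|\mathcal T_n\mathbf z-\mathcal T_m\mathbf x\|\le\sqrt\epsilon\,\|\mathbf z\|.\tag{2.1}
$$

*Proof.* Since $E_{n,\epsilon}(\mathcal T_n\mathbf z)\le\sqrt\epsilon\|\mathbf z\|$, the constant $c=\mathcal C$ has this property.

Conversely, let $\mathbf z$ attain $E_{n,\epsilon}(f)$. Then $\|\mathcal T_n\mathbf z\|\le\|f\|$. Otherwise $\|f-t\mathcal T_n\mathbf z\|$ would have its minimum over $t\ge0$ at some $t<1$, and $t\mathbf z$ would be a better choice. Hence (2.1) gives $\|\mathbf x\|\le c\|f\|$ and $\|f-\mathcal T_m\mathbf x\|\le E_{n,\epsilon}(f)$. ∎

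We also use the notation

$$
\omega=\frac2\pi\arctan\frac1{\sqrt\lambda},\qquad \gamma(s)=\frac{e^s}{\sqrt{1+s}}\quad(s\ge0).
$$

Note that $\theta\le1$, $\Psi\ge1$ and

$$
\frac1\omega=1+\frac1\theta,\qquad \frac1{2\sqrt\lambda}\le\omega\le\theta\le\frac4{\pi\sqrt\lambda}.\tag{2.2}
$$

The function $\gamma$ is increasing, and $\gamma(s+t)\le e^t\gamma(s)$ for $t\ge0$.

## 3 A two-level SVD frame approximation

Let $m=\lambda n$. Write $(\sigma_i,\mathbf v_i)$ and $(\tilde\sigma_l,\tilde{\mathbf v}_l)$ for orthonormal eigenpairs of the positive definite matrices $\mathbf G_n$ and $\mathbf G_m$. Put $\xi_i=\mathcal T_n\mathbf v_i$ and $\tilde\xi_l=\mathcal T_m\tilde{\mathbf v}_l$. Each of these two families is orthogonal in $L^2(\Omega)$, with $\|\xi_i\|^2=\sigma_i$ and $\|\tilde\xi_l\|^2=\tilde\sigma_l$.

The method re-expands each $\xi_i$ in the larger system. It truncates according to the product $\sigma_i\tilde\sigma_l$, after rounding both eigenvalues to a geometric scale.

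**Definition 3.1.** Let $\operatorname{lev}(\sigma)=\lfloor\frac\omega2\log(1/\sigma)\rfloor$. Given an integer $J_0\ge1$, set

$$
J=\Big\lceil\theta L-\frac\theta2\log(1+\theta L)\Big\rceil+J_0,\qquad
\mathbf R\mathbf z=\sum_{\operatorname{lev}(\sigma_i)+\operatorname{lev}(\tilde\sigma_l)<J}\langle\mathbf z,\mathbf v_i\rangle\frac{\langle\xi_i,\tilde\xi_l\rangle}{\tilde\sigma_l}\,\tilde{\mathbf v}_l .
$$

The *two-level approximation* of $f$ is $\mathcal T_m\mathbf R\mathbf x^\epsilon$.

The matrix $\mathbf R$ is independent of $f$. It may involve eigenvalues smaller than $\epsilon$, and we do not study its computation in floating point.

## 4 Examples

### 4.1 The Legendre polynomial frame

The main example of [5] is $d=1$, $\Omega=(-1/2,1/2)$ and $K=[-1,1]$. For small $\epsilon$ and $n\ge C\log^2(1/\epsilon)$, (1.4) gives the following optimal coefficient norms, up to constants and the logarithmic factor in (1.3).

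| Degree factor $\lambda$ | $3$ | $3+2\sqrt2\approx5.8$ | $5+2\sqrt5\approx9.5$ | $7+4\sqrt3\approx13.9$ |
|---|---|---|---|---|
| Coefficient norm | $\epsilon^{-1/4}$ | $\epsilon^{-1/6}$ | $\epsilon^{-1/8}$ | $\epsilon^{-1/10}$ |

Thus tripling the degree replaces the TSVD bound $\epsilon^{-1/2}$ by roughly its square root, and no method does better.

### 4.2 A frame for weakly singular functions

For other frames the cost can be a power of $1/\epsilon$. Consider the second example of [5] with one added function. Its $n$th section consists of $\log t$ and the orthonormal Legendre polynomials $\varphi_0,\dots,\varphi_{n-1}$ on $(0,1)$.

**Proposition 4.1.** *For this frame and integers $1\le n\le m\le(12\epsilon)^{-1/2}$, we have $\mathcal C(n,m,\epsilon)\ge n/2$.*

*Proof.* Let $r_n$ be $\log t$ minus its orthogonal projection onto the polynomials of degree less than $n$. Since $|\langle\log,\varphi_k\rangle|^2=k^{-2}-(k+1)^{-2}$ for $k\ge1$, we have $\|r_n\|=1/n$.

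The function $f=nr_n$ has unit norm. As $\|\log\|^2=2$, its coefficients have norm at most $\sqrt3\,n$, so $E_{n,\epsilon}(f)\le\sqrt{3\epsilon}\,n$. An approximation from the $m$th section, with coefficient $x_0$ on $\log t$, has error at least $|n-x_0|\,\|r_m\|$. Matching $E_{n,\epsilon}(f)$ therefore forces $|n-x_0|\le\sqrt{3\epsilon}\,nm\le n/2$. ∎

## 5 Theoretical analysis

We return to the frames of §2.1. All proofs are given in §6.

### 5.1 Main results

**Theorem 5.1.** *Fix $\lambda_0>1$. There is an $\epsilon_0>0$, and for each $\epsilon\in(0,\epsilon_0]$ a number $n_0(\epsilon)$, such that*

$$
\mathcal C(n,\lambda n,\epsilon)\gtrsim\Psi(\lambda,\epsilon)\qquad\text{for all }\lambda\ge\lambda_0,\ n\ge n_0(\epsilon).
$$

*One may take $n_0(\epsilon)=CL^2$ if $d=1$, and $n_0(\epsilon)=CL^5$ if $\partial\Omega$ is $C^2$.*

Allowing an error $\kappa E_{n,\epsilon}(f)$ in (1.2), with $\kappa\ge1$ fixed, changes only the constants. To see this, apply the theorem and Lemma 2.1 with $\kappa^2\epsilon$ in place of $\epsilon$.

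**Theorem 5.2.** *Suppose that $\partial\Omega$ is $C^1$ and fix $\lambda_0>1$. There are $J_0$, $\epsilon_0$ and $n_0(\epsilon)$, with $n_0$ as described in Theorem 5.1, such that for $\epsilon\le\epsilon_0$, $n\ge n_0(\epsilon)$ and $\lambda_0\le\lambda\le L^2$,*

$$
\|\mathbf R\mathbf z\|\lesssim\Psi(\lambda,\epsilon)\,\|\mathcal T_n\mathbf z\|,\qquad \|\mathcal T_n\mathbf z-\mathcal T_{\lambda n}\mathbf R\mathbf z\|\le\sqrt\epsilon\,\|\mathbf z\|\qquad\text{for all }\mathbf z.\tag{5.1}
$$

*In particular, the two-level approximation is linear in $f$, has error at most $2E_{n,\epsilon}(f)$, and has coefficients of norm $\lesssim\Psi\|f\|$. Moreover, (1.4) holds for all $\lambda\ge\lambda_0$.*

For $\lambda>L^2$ we have $\Psi\asymp1$, and one can pad the matrix for $\lambda=L^2$ with zeros. In this range the coefficient bound can be brought close to one, even on Lipschitz domains.

**Theorem 5.3.** *For sufficiently small $\epsilon$, $n\ge CL^2$ and $\lambda\ge CL^2$,*

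$$
\mathcal C(n,\lambda n,\epsilon)^2\le1+\epsilon+CL^2/\lambda.
$$

### 5.2 Error behaviour

**Corollary 5.4.** *There is a constant $C$, depending only on $\Omega$ and $K$, with the following property. Let $c\ge2$, $\lambda\ge2$ and $\delta=c^{-C\sqrt\lambda}$. For every sufficiently large $n$ there is an $f$ of unit norm such that*

$$
\min_{\|\mathbf x\|\le c}\|f-\mathcal T_{\lambda n}\mathbf x\|\ge\delta,\qquad\text{while}\qquad\|f-\mathcal P_n^\epsilon f\|\le\sqrt\epsilon/\delta\quad\text{for all }\epsilon>0.
$$

This applies to ASVD2, whose coefficients have norm at most $c\|f\|$, and to any possible refinement with the same bound.

### 5.3 Limiting behaviour

Define the degree factor needed for coefficient bound $c$ by

$$
\Lambda(c,\epsilon)=\inf\Big\{\lambda\ge1:\ \limsup_{n\to\infty}\mathcal C(n,\lambda n,\epsilon)\le c\Big\}.
$$

**Corollary 5.5.** *(i) For each fixed $c>1$, we have $\Lambda(c,\epsilon)\asymp\log^2(1/\epsilon)$ as $\epsilon\to0$, with constants that also depend on $c$.*

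*(ii) If $\partial\Omega$ is $C^1$ and $0<\vartheta<1$, then*

$$
\lim_{\epsilon\to0}\Lambda(\epsilon^{-\vartheta/2},\epsilon)=\cot^2\frac{\pi\vartheta}{2(1+\vartheta)}.
$$

## 6 Proofs of the main results

Fix $\alpha,\beta\ge0$. Let $X$ and $Y$ be Hilbert spaces of functions that restrict boundedly to $L^2(V)$. We consider the least constant $\mu$ such that

$$
\min_{v\in Y}\big\{\|v\|_Y^2+e^{2\beta}\|u-v\|_V^2\big\}\le\mu^2[u]_V^2\quad\text{for all }u\in X,\tag{6.1}
$$

where $[u]_V^2=\|u\|_V^2+e^{-2\alpha}\|u\|_X^2$. Let $PW_l$ be the space of functions in $L^2(\mathbb R^d)$ with spectrum in $lK$, and let $\Pi_l$ be the orthogonal projection onto it. We use three cases of (6.1):

- $\mu^{\mathbb P}(l,m)$, where $X=\mathbb P_l$ and $Y=\mathbb P_m$ carry the $L^2(D)$-norm and $V=\Omega$;
- $\mu_V(l,m)$, where $X=PW_l$, $Y=PW_m$ and $V\subset\mathbb R^d$;
- $\mu_1(\lambda)$, which is $\mu_V(1,\lambda)$ for $d=1$, $K=[-1,1]$ and $V=(0,\infty)$.

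If $T:Y\to L^2(V)$ is restriction, the minimum in (6.1) equals $\langle(TT^*+e^{-2\beta})^{-1}u,u\rangle_V$. Hence $\mu_V(l,m)$ is also the least constant in

$$
|\langle u,g\rangle|\le\mu\,[u]_V\,[g]_m^*,\qquad [g]_m^*=\big(\|\Pi_mg\|^2+e^{-2\beta}\|g\|^2\big)^{1/2},\tag{6.2}
$$

for $u\in PW_l$ and $g\in L^2(V)$ extended by zero.

The central estimate is the following.

**Proposition 6.1.** *Let $S$ be sufficiently large, $\alpha+\beta\le S$ and $\lambda_0\le\lambda\le S^2$. There is an $n_1(S)$ such that, for $n\ge n_1(S)$ and with implied constants independent of $S$:*

*(i) if $\alpha=\beta$, then $\gamma(\omega(\alpha+\beta))\lesssim1+\mu^{\mathbb P}(n,\lambda n)$;*

*(ii) if $\partial\Omega$ is $C^1$, then $\mu^{\mathbb P}(n,\lambda n)\lesssim\gamma(\omega(\alpha+\beta))$.*

*One may take $n_1(S)=CS^2$ if $d=1$, and $n_1(S)=CS^5$ if $\partial\Omega$ is $C^2$.*

We prove it first on the half-line and then transfer it to $\Omega$.

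### 6.1 The half-line

We use two standard estimates for the Hardy spaces $\mathcal H^2(\mathbb C_\pm)$, normed by the $L^2(\mathbb R)$-norm of boundary values [9, Ch. II]. With absolute constants,

$$
|F(\zeta)|^2\lesssim\frac{\|F\|^2}{|\operatorname{Im}\zeta|},\qquad \int_{\{|\zeta|=\rho\}\cap\mathbb C_\pm}|F|^2\,|d\zeta|\lesssim\|F\|^2\quad(\rho>0).\tag{6.3}
$$

The second is Carleson's embedding theorem for arc length on a semicircle.

**Lemma 6.2.** *Uniformly for $\lambda\ge(1+\lambda_0)/2$, we have $\mu_1(\lambda)\lesssim\gamma(\omega(\alpha+\beta))$. If $\alpha=\beta$, then also $\gamma(\omega(\alpha+\beta))\lesssim1+\mu_1(\lambda)$.*

*Proof.* Let $V=(0,\infty)$ and $\hat u(\xi)=\int u(x)e^{i\xi x}dx$. For $u$ with spectrum in $[-1,1]$, define

$$
F(\zeta)=\frac1{2\pi i}\int_{-1}^1\frac{\hat u(\xi)}{\xi-\zeta}\,d\xi,\qquad\zeta\notin[-1,1].
$$

Then $F(\zeta)=\int_0^\infty ue^{i\zeta x}dx$ on $\mathbb C_+$ and $F(\zeta)=-\int_{-\infty}^0ue^{i\zeta x}dx$ on $\mathbb C_-$. Its boundary values satisfy

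$$
F_+-F_-=\hat u,\qquad\|F_+\|^2=2\pi\|u\|_V^2,\qquad\|F_-\|^2=2\pi\|u\|_{V^c}^2.
$$

By the Paley–Wiener theorem, every function holomorphic off $[-1,1]$ that belongs to $\mathcal H^2$ of both half-planes arises in this way. Likewise, $G(\zeta)=\int_0^\infty\bar g\,e^{-i\zeta x}dx$ runs over $\mathcal H^2(\mathbb C_-)$ as $g$ runs over $L^2(V)$.

Let $\rho=\sqrt\lambda$, and let $\Gamma$ be the lower semicircle from $-\rho$ to $\rho$. Plancherel's theorem and Cauchy's theorem for $FG\in\mathcal H^1(\mathbb C_-)$ give

$$
2\pi\langle u,g\rangle=\int_{-\rho}^\rho F_+G\,d\xi-\int_\Gamma FG\,d\zeta.\tag{6.4}
$$

The first integral has modulus at most $2\pi[u]_V[g]_\lambda^*$.

Let $w_s(\zeta)$ be the harmonic measure of $[-s,s]$ in $\mathbb C_-$, that is, the angle this interval subtends at $\zeta$ divided by $\pi$. At $\zeta=\rho e^{-it}$, $0<t<\pi$, we have

$$
w_1(\zeta)=1-w_\lambda(\zeta)=w(t):=\frac1\pi\arctan\frac{2\rho\sin t}{\rho^2-1}.\tag{6.5}
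$$

The maximum is $w(\pi/2)=\omega$. Since $2\rho/(\rho^2-1)$ is bounded, $\omega-w(t)\asymp\omega(t-\pi/2)^2$. Thus, for $s\ge0$,

$$
\int_0^\pi e^{sw(t)}dt\asymp\gamma(\omega s),\qquad e^{sw(t)}\lesssim\gamma(\omega s)\quad\text{if }|t-\pi/2|\ge\pi/4.\tag{6.6}
$$

*Upper bound.* The function

$$
W(\zeta)=\exp\Big(\frac{i\alpha}\pi\operatorname{Log}\frac{\zeta-1}{\zeta+1}\Big)
$$

is holomorphic off $[-1,1]$. It satisfies $|W|\le1$ on $\mathbb C_+$ and $|W|=e^{\alpha w_1}$ on $\mathbb C_-$. Let $Z$ be holomorphic on $\mathbb C_-$ with $|Z|=e^{\beta(1-w_\lambda)}$.

Since $F_-=F_+$ outside $[-1,1]$, the norms in $\mathcal H^2(\mathbb C_-)$ satisfy

$$
\|F/W\|\le\sqrt{2\pi}\,[u]_V,\qquad\|G/Z\|\le\sqrt{2\pi}\,[g]_\lambda^*.\tag{6.7}
$$

On $\Gamma$ we have $|FG|=e^{(\alpha+\beta)w(t)}|F/W|\,|G/Z|$. Where $|t-\pi/2|\le\pi/4$, use the first estimates of (6.3) and (6.6). Elsewhere, use the second estimates and Cauchy–Schwarz. This gives

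$$
\int_\Gamma|FG|\,|d\zeta|\lesssim\gamma(\omega(\alpha+\beta))\,[u]_V[g]_\lambda^*,
$$

and (6.4) yields the upper bound.

*Lower bound.* Let $\alpha=\beta$. We may take $Z(\zeta)=\overline{W(\lambda/\bar\zeta)}$, which equals $\overline W$ on $\Gamma$. Since $W(i\rho)=e^{-\alpha\omega}$, the functions

$$
F(\zeta)=\frac{W(\zeta)-e^{-\alpha\omega}}{\zeta-i\rho},\qquad G(\zeta)=\frac{Z(\zeta)}{\zeta-i\rho}
$$

are of the required form. From $\int_{\mathbb R}|\xi-i\rho|^{-2}d\xi=\pi/\rho$ we get $[u]_V^2\le6/\rho$ and $([g]_\lambda^*)^2\le1/\rho$.

For $\zeta=\rho e^{-it}$,

$$
\frac{d\zeta}{(\zeta-i\rho)^2}=\frac{dt}{2\rho(1+\sin t)},\qquad \operatorname{Re}\big[(W-e^{-\alpha\omega})\overline W\big]\ge e^{2\alpha w(t)}-1\ge0.
$$

There is therefore no cancellation in the real part of the integral over $\Gamma$, and

$$
\Big|\int_\Gamma FG\,d\zeta\Big|\ge\frac1{4\rho}\int_0^\pi\big(e^{2\alpha w(t)}-1\big)\,dt.
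$$

The first integral in (6.4) is $O(1/\rho)$. The lower bound now follows from (6.2) and (6.6). ∎

The same representation controls a function just outside a domain. Write $V^h$ for the open $h$-neighbourhood of $V$, and $\operatorname{sinc}x=(\sin x)/x$.

**Lemma 6.3.** *There is an $\eta_0>0$ such that the following holds. Let $S\ge2$, $n\ge CS$ and $0<h\le\eta_0/(nS)$. If $V$ is $U$ or a half-space, then*

$$
\|u\|_{V^h\setminus V}^2\lesssim hnS\,\big(\|u\|_V^2+e^{-2S}\|u\|^2\big),\qquad u\in PW_{3n}.
$$

*Proof.* First let $d=1$ and let $u$ have spectrum in $[-1,1]$. With $F$ as above,

$$
u(x)=-\frac1{2\pi}\oint_{|\zeta|=S}F(\zeta)e^{-i\zeta x}\,d\zeta.
$$

Take $\alpha=S$. The formula for $w_1$ in (6.5), with $\rho=S$, shows that $|W|\le e$ on this circle. By Cauchy–Schwarz, (6.3) and (6.7),

$$
|u(x)|^2\lesssim S\big(\|u\|_{(0,\infty)}^2+e^{-2S}\|u\|^2\big),\qquad|x|\le2/S.
$$

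Apply this, after dilation by $2$, to $u(x)\operatorname{sinc}(x/k)^k$ with $k=\lceil S\rceil$. The multiplier has spectrum in $[-1,1]$. Its modulus is at least $5/6$ for $|x|\le1$, at most $1$ everywhere, and at most $e^{-S}$ for $|x|\ge5S$. Hence

$$
|u(x)|^2\lesssim S\big(\|u\|_{(0,5S)}^2+e^{-2S}\|u\|^2\big),\qquad|x|\le1/S.\tag{6.8}
$$

Now let $u\in PW_{3n}$. On almost every line in a given direction, $u$ is square integrable with spectrum in $[-Cn,Cn]$. Cover $\partial U$ by finitely many charts in which $U$ lies above a Lipschitz graph. A half-space needs only one chart.

In each chart, the points of $V^h\setminus V$ lie within $O(h)$ below the graph. Since $n\ge CS$, vertical segments of length $O(S/n)$ above the graph lie in $V$. Apply the rescaled form of (6.8) on each vertical line and integrate. ∎

### 6.2 From the half-line to the domain

**Lemma 6.4.** *For every half-space $H$, all $m>l>0$ and all $\lambda'>m/l$,*

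$$
\mu_1(\lambda')\le\mu_H(l,m)\le\mu_1(m/l).
$$

*Proof.* By translation, let $H=\{x\cdot\nu>0\}$ with $|\nu|=1$. Take the Fourier transform in the variables orthogonal to $\nu$. For each $\xi'\perp\nu$, (6.2) becomes a half-line inequality with spectral intervals

$$
I(\xi')=\{s:\xi'+s\nu\in lK\},\qquad I'(\xi')=\{s:\xi'+s\nu\in mK\}.
$$

Put $\lambda=m/l$ and suppose that $I(\xi')=[s_0-t,s_0+t]$. Symmetry and convexity give $t\nu\in lK$. Therefore

$$
\xi'+(s_0\pm\lambda t)\nu\in lK+(\lambda-1)lK=mK,
$$

so $I'(\xi')\supset[s_0-\lambda t,s_0+\lambda t]$. After modulation and dilation, each fibre satisfies (6.2) with constant $\mu_1(\lambda)$. Cauchy–Schwarz in $\xi'$ proves the upper bound.

For the lower bound, write $I(0)=[-t_0,t_0]$ and choose $t<t_0$ with $\lambda't>\lambda t_0$. For all small $\xi'$ we have $I(\xi')\supset[-t,t]$ and $I'(\xi')\subset[-\lambda't,\lambda't]$. Test (6.2) with $u_0(x\cdot\nu)a(x')$ and $g_0(x\cdot\nu)a(x')$, where $u_0$ has spectrum in $[-t,t]$ and $a$ has spectrum in a sufficiently small ball. ∎

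**Lemma 6.5.** *There is an $\eta>0$ such that, whenever $b,r>0$ and $br\ge C$, there is a real $\chi\in PW_b$, even in each variable, with $\|\chi\|=1$ and*

$$
|\chi(x)|\le b^{d/2}e^{-\eta br}(r/|x|)^{d+1}\quad(|x|\ge r),\qquad\int_{|x|\ge r}\chi^2\le e^{-\eta br}.
$$

*Proof.* Choose $\kappa>0$ with $[-\kappa,\kappa]^d\subset K$. Let $a=e\sqrt d/r$ and $k=\lfloor\kappa b/a\rfloor\asymp br$. The function $\prod_i\operatorname{sinc}(ax_i)^k$ belongs to $PW_b$. It is at least $(5/6)^d$ when all $|x_i|\le1/(ak)$, so its norm is $\gtrsim b^{-d/2}$. For $|x|\ge r$, its modulus is at most $e^{-k}(r/|x|)^k$. Normalize it, and absorb constants and powers of $br$ into the exponential. ∎

For the rest of this subsection, $S$ is large, $\alpha+\beta\le S$, $n\ge CS^2$ and $b=n/S$.

**Lemma 6.6.** *For $2b<l\le m\le n^2$,*

$$
\mu^{\mathbb P}(l,m)\lesssim1+\mu_U(l+2b,m-2b),\qquad\mu_U(l-2b,m+2b)\lesssim1+\mu^{\mathbb P}(l,m).
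$$

*Proof.* Fix $r_0>0$ with $\overline{U^{3r_0}}\subset Q$. Take $\chi$ from Lemma 6.5 with parameters $b,r_0$, and let $\psi=1_{U^{2r_0}}*\chi^2$. Then $0\le\psi\le1$, and $\psi$ has spectrum in $2bK$. Since $b\ge\max\{CS,\sqrt{Cn}\}$, with $\tau=e^{-2S}n^{-2d}$ we have

$$
1-\psi\le\tau\ \text{ on }U^{r_0},\qquad\psi(x)\le\tau(1+|x|)^{-d-1}\ \text{ outside }U^{3r_0}.\tag{6.9}
$$

We construct maps in both directions, for any degree $k\le n^2$.

(a) For $p\in\mathbb P_k$, let $u=\psi\cdot(p\circ\cos)\in PW_{k+2b}$. The bound $\|\phi_j\|_\infty^2=\prod_i(j_i+\frac12)$ gives $\|p\|_{L^\infty(D)}\lesssim n^{2d}\|p\|_D$. The Jacobian of $\cos$ is bounded below on $U^{3r_0}$. Thus (6.9) yields

$$
\|u\|\lesssim\|p\|_D,\qquad\|u-p\circ\cos\|_U\le e^{-S}\|p\|_D.
$$

(b) For $u\in PW_k$, sum $\psi u$ over all coordinate sign changes and all translations in $2\pi\mathbb Z^d$. By Poisson summation, the result is $p\circ\cos$ for some $p\in\mathbb P_{k+2b}$. The images of $Q$ tile $\mathbb R^d$. By (6.9), the norms of $\psi u$ on the tiles other than $Q$ sum to $O(\tau\|u\|)$. Hence

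$$
\|p\|_D\lesssim\|u\|,\qquad\|u-p\circ\cos\|_U\le e^{-S}\|u\|.
$$

Now take $p\in\mathbb P_l$ and form $u$ by (a), so that $[u]_U\lesssim[p]_\Omega$. Let $v\in PW_{m-2b}$ be the minimizer in (6.1), and form $q\in\mathbb P_m$ from $v$ by (b). Then

$$
\|q\|_D+e^\beta\|p-q\|_\Omega\lesssim\|v\|+e^\beta\|u-v\|_U+e^{\beta-S}\|p\|_D.
$$

Since $\beta-S\le-\alpha$, this proves the first inequality. Interchanging (a) and (b) proves the second. ∎

Next put $r=C_1S^2/n$, with $C_1$ so large that Lemma 6.5 gives a window $\chi\in PW_b$ with $\int_{|x|\ge r}\chi^2\le e^{-2S}$. Put $h=\eta_0/(2nS)$, so that $h\le r$. Call $U$ *flat at* $z\in\partial U$ if, for some unit vector $\nu$, the inclusions

$$
\{(x-z)\cdot\nu>h\}\subset U\subset\{(x-z)\cdot\nu>-h\}
$$

hold inside the ball $B(z,3r)$.

Here $h/r\asymp S^{-3}$, and $r\to0$ as $n\to\infty$. By Rademacher's theorem, a Lipschitz domain is flat at some point for all $n\ge n_1(S)$. A $C^1$ domain is flat at every boundary point for all $n\ge n_1(S)$. For a $C^2$ boundary it suffices that $Cr^2\le h$, which holds for $n\ge CS^5$. For $d=1$ it suffices that $r$ be small, which holds for $n\ge CS^2$.

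**Lemma 6.7.** *Let $0<l\le2n$ and $l+b\le m-b$.*

*(i) If $U$ is flat at every boundary point, then $\mu_U(l,m)\lesssim1+\sup_H\mu_H(l+b,m-b)$, with the supremum over half-spaces.*

*(ii) If $U$ is flat at one point $z$ with vector $\nu$, then $\mu_H(l,m)\lesssim1+\mu_U(l+b,m-b)$ for $H=\{x\cdot\nu>0\}$.*

*Proof.* Let $V=U$ in (i) and $V=H$ in (ii). Let $\mu'$ be the corresponding right-hand side. For each ball $B_y=B(y,r)$ that meets $V$, we choose a comparison set $V_y$.

If $B_y\subset V$, take $V_y=\mathbb R^d$. Otherwise $B_y$ contains a point $z'\in\partial V$, and we also choose a half-space $H_y$:

- In (i), let $\nu$ be the vector at $z'$, and take $H_y=\{(x-z')\cdot\nu>h\}$ and $V_y=H_y^{2h}$.
- In (ii), take $H_y=H$ and $V_y=U+z'-z-h\nu$.

In both cases,

$$
H_y\subset V\subset V_y\subset H_y^{2h}\qquad\text{inside }B_y.\tag{6.10}
$$

Translation invariance, together with $\mu_{\mathbb R^d}(l+b,m-b)\le1$, gives $\mu_{V_y}(l+b,m-b)\le\mu'$ for every choice.

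Let $u\in PW_l$ and $g\in L^2(V)$. Put

$$
\chi_y=\chi(\cdot-y),\qquad u_y=\chi_yu\in PW_{l+b},\qquad g_y=1_{B_y}\chi_yg,\qquad g_y'=\chi_yg-g_y.
$$

Since $\|\chi\|=1$,

$$
\langle u,g\rangle=\int\langle u_y,g_y\rangle\,dy+\int\langle u_y,g_y'\rangle\,dy.\tag{6.11}
$$

The second integral has modulus at most $e^{-S}\|u\|\|g\|\le[u]_V[g]_m^*$.

In the first integral, only balls that meet $V$ contribute, and $g_y\in L^2(V_y)$. By (6.10) and Lemma 6.3 for $H_y$,

$$
[u_y]_{V_y}^2\lesssim M_1(y):=\|u_y\|_V^2+\|u_y\|_{B_y^c}^2+e^{-2\alpha}\|u_y\|^2.
$$

This also holds when $V_y=\mathbb R^d$. As $\chi$ has spectrum in $bK$, we have $\Pi_{m-b}(\chi_yg)=\Pi_{m-b}(\chi_y\Pi_mg)$. Therefore

$$
([g_y]_{m-b}^*)^2\lesssim M_2(y):=\|\chi_y\Pi_mg\|^2+\|g_y'\|^2+e^{-2\beta}\|\chi_yg\|^2.
$$

Thus $|\langle u_y,g_y\rangle|\lesssim\mu'\sqrt{M_1(y)M_2(y)}$. Fubini's theorem gives $\int M_1\le2[u]_V^2$ and $\int M_2\le2([g]_m^*)^2$. Cauchy–Schwarz in (6.11) completes the proof. ∎

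*Proof of Proposition 6.1.* Let $m=\lambda n\le n^2$. Lemmas 6.4, 6.7(ii) and 6.6 give

$$
\mu_1\Big(\frac{m+4b}{n-3b}\Big)\le\mu_H(n-3b,m+3b)\lesssim1+\mu_U(n-2b,m+2b)\lesssim1+\mu^{\mathbb P}(n,m).
$$

For a $C^1$ domain, Lemmas 6.6, 6.7(i) and 6.4 give

$$
\mu^{\mathbb P}(n,m)\lesssim1+\mu_U(n+2b,m-2b)\lesssim1+\mu_1\Big(\frac{m-3b}{n+3b}\Big).
$$

Both arguments of $\mu_1$ equal $\lambda(1+O(1/S))$, so they exceed $(1+\lambda_0)/2$ for large $S$. Since $d\omega/d\log\lambda$ is bounded, replacing $\lambda$ by either of them changes $\omega(\alpha+\beta)$ by $O(1)$. Now apply Lemma 6.2. ∎

### 6.3 Proofs of the theorems

*Proof of Theorem 5.1.* Applying (2.1) to a constant function shows that $\mathcal C\ge1/2$ for small $\epsilon$. This proves the theorem whenever $\Psi$ is bounded by a constant. By (2.2), that includes all $\lambda>L^2$. Assume then that $\lambda\le L^2$, and take $S=2L$.

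Comparing (2.1) with (6.1), we find

$$
\mu^{\mathbb P}(n,\lambda n)\le\max\{\mathcal C,\ e^{\alpha+\beta-L}\}.\tag{6.12}
$$

Proposition 6.1(i) provides a constant $\kappa\in(0,1)$ such that $\mu^{\mathbb P}\ge\kappa\gamma(\omega s)-1$ whenever $\alpha=\beta=s/2$ and $0\le s\le S$. Put $\delta=\kappa^2/4$. We may assume that $\delta\Psi>1$.

Choose $s=L+\log(\delta\Psi)$, which lies in $[L,2L]$. Since $\omega(1+\theta)=\theta$,

$$
\omega s=\theta L-\frac\theta2\log(1+\theta L)+\omega\log\delta\le\theta L.
$$

Hence $\gamma(\omega s)\ge\delta^\omega\Psi\ge\sqrt\delta\,\Psi$. It follows that

$$
\mu^{\mathbb P}\ge2\delta\Psi-1>\delta\Psi=e^{s-L}.
$$

By (6.12), $\mathcal C>\delta\Psi$. ∎

*Proof of Theorem 5.2.* Let $m=\lambda n$. Let $\mathcal A_j$ be the orthogonal projection onto the span of the $\xi_i$ with $\operatorname{lev}(\sigma_i)=j$. Define $\mathcal B_k$ in the same way from the $\tilde\xi_l$. Write $\mathcal A_{\ge j}=I-\sum_{i<j}\mathcal A_i$, and similarly $\mathcal B_{\ge k}$. With $\dagger$ denoting the pseudoinverse,

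$$
\mathbf R=\sum_{j+k<J}\mathcal T_m^\dagger\mathcal B_k\mathcal A_j\mathcal T_n.
$$

The definition of the levels gives

$$
\|\mathcal T_m^\dagger\mathcal B_k\|\le e^{(k+1)/\omega},\qquad\|\mathcal B_{\ge k}\mathcal T_m\|\le e^{-k/\omega},\qquad\|\mathcal T_m^\dagger\mathcal B_k\mathcal T_m\|\le1,\tag{6.13}
$$

and likewise for $\mathcal A_j$ and $\mathcal T_n$.

By (2.2), $1/\omega\le2L$ and $\theta/\omega\le2$. We can therefore use Proposition 6.1 with $S=(4J_0+12)L\ge(2J+2)/\omega$. Its constants do not depend on $J_0$, and neither do the implied constants below until $J_0$ is fixed.

Let $f$ be in the range of $\mathcal A_j$, and take $\alpha=(j+1)/\omega$. By (6.13), $[f]_\Omega\le\sqrt2\|f\|$. For $k'\ge0$ with $j+k'\le2J+1$, Proposition 6.1(ii) with $\beta=k'/\omega$ gives an $\mathbf x$ such that

$$
\|\mathbf x\|+e^{k'/\omega}\|f-\mathcal T_m\mathbf x\|\lesssim\gamma(j+k')\|f\|.
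$$

Write $f=\mathcal T_m\mathbf x+(f-\mathcal T_m\mathbf x)$ and apply (6.13), first with $k'=k+1$ and then with $k'=k$. For $j+k\le2J$ we obtain

$$
\|\mathcal T_m^\dagger\mathcal B_k\mathcal A_j\|\lesssim\gamma(j+k),\qquad
\|\mathcal B_{\ge k}\mathcal A_j\mathcal T_n\|\lesssim e^{-(j+k)/\omega}\gamma(j+k)=\frac{e^{-(j+k)/\theta}}{\sqrt{1+j+k}}.\tag{6.14}
$$

For a fixed value of $j+k$, the operators $\mathcal T_m^\dagger\mathcal B_k\mathcal A_j$ have mutually orthogonal ranges and mutually orthogonal initial spaces. The norm of their sum is therefore the largest of their norms. Summing over the values of $j+k$ gives

$$
\|\mathbf R\mathbf z\|\lesssim\sum_{l<J}\gamma(l)\,\|\mathcal T_n\mathbf z\|\lesssim\gamma(J)\,\|\mathcal T_n\mathbf z\|.\tag{6.15}
$$

For the error, we decompose

$$
\mathcal T_n-\mathcal T_m\mathbf R=\mathcal A_{\ge J}\mathcal T_n+\sum_{l=J}^{2J-1}\sum_{j<J}\mathcal B_{l-j}\mathcal A_j\mathcal T_n+\sum_{j<J}\mathcal B_{\ge2J-j}\mathcal A_j\mathcal T_n.
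$$

The first term has norm at most $e^{-J}e^{-J/\theta}$. In the second, the same orthogonality and (6.14) bound each inner sum by $Ce^{-l/\theta}/\sqrt{1+l}$. The third has norm at most $CJe^{-2J/\theta}/\sqrt{1+J}$. Since $\theta\le1$ and $1+J\ge(1+\theta L)/2$, the choice of $J$ gives

$$
\|\mathcal T_n-\mathcal T_m\mathbf R\|\lesssim\frac{e^{-J/\theta}}{\sqrt{1+J}}\le\sqrt2\,e^{-J_0}\sqrt\epsilon.
$$

Fix $J_0$ so large that this norm is at most $\sqrt\epsilon$. Then $\gamma(J)\lesssim\Psi$, so (6.15) completes the proof of (5.1).

The claims about the two-level approximation follow from (5.1), (1.1) and $\|\mathcal T_n\mathbf x^\epsilon\|\le\|f\|$. Lemma 2.1 gives $\mathcal C\lesssim\Psi$ for $\lambda\le L^2$. For larger $\lambda$, use the monotonicity of $\mathcal C$ and $\Psi(L^2,\epsilon)\lesssim1$. Together with Theorem 5.1, this proves (1.4). ∎

*Proof of Theorem 5.3.* We verify (2.1) for $p\in\mathbb P_n$. If $\|p\|_\Omega\le\sqrt\epsilon\|p\|_D$, the zero polynomial suffices. Assume therefore that $\|p\|_D\le e^L\|p\|_\Omega$.

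Let $h=C_2L/(\lambda n)$. For large $C_2$, Lemma 6.5 gives $\chi\in PW_{(\lambda-1)n/2}$ with $\int_{|x|\ge h/2}\chi^2\le\epsilon$. Put

$$
\tilde U=\{x\in\mathbb R^d:\cos x\in\Omega\},\qquad\tilde\psi=1_{\tilde U^{h/2}}*\chi^2.
$$

The function $\tilde\psi$ is a trigonometric polynomial with spectrum in $(\lambda-1)nK$, even in each variable, with values in $[0,1]$. It is at least $1-\epsilon$ on $U$ and at most $\epsilon$ on $Q\setminus U^h$.

Define $q\in\mathbb P_{\lambda n}$ by $q\circ\cos=\tilde\psi\cdot(p\circ\cos)$. Then $\|p-q\|_\Omega\le\epsilon\|p\|_D$ and

$$
\|q\|_D^2\le(1+\epsilon)\|p\|_\Omega^2+\|p\circ\cos\|_{U^h\setminus U}^2.
$$

Take $S=L$, and form $u$ from $p$ as in step (a) of Lemma 6.6. By (6.9), $|p\circ\cos|\le2|u|$ on $U^h$. The assumption $\lambda\ge CL^2$ ensures that $h\le\eta_0/(nS)$. Lemma 6.3 now gives

$$
\|p\circ\cos\|_{U^h\setminus U}^2\lesssim hnL\big(\|p\|_\Omega^2+e^{-2L}\|p\|_D^2\big)\lesssim\frac{L^2}\lambda\|p\|_\Omega^2.\qquad∎
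$$

*Proof of Corollary 5.4.* Apply Theorem 5.1 with $\lambda_0=2$ and threshold $\delta^2$. By (2.2), $\theta\log(1/\delta)\ge\frac C2\log c$. If $C$ is large, it follows that $\mathcal C(n,\lambda n,\delta^2)>c$ for all large $n$.

By Lemma 2.1, there is an $f=\mathcal T_n\mathbf z$ of unit norm such that

$$
\|f-\mathcal T_{\lambda n}\mathbf x\|>\delta\|\mathbf z\|\ge\delta\qquad\text{whenever }\|\mathbf x\|\le c.
$$

Taking $\mathbf x=0$ shows that $\|\mathbf z\|<1/\delta$. The TSVD estimate then follows from (1.1). ∎

*Proof of Corollary 5.5.* The upper bound in (i) follows from Theorem 5.3. For the lower bound, suppose that $\limsup_n\mathcal C(n,\lambda n,\epsilon)\le c$. By monotonicity, the same holds for $\lambda'=\max\{\lambda,2\}$. Theorem 5.1 then bounds $\theta(\lambda')L$ in terms of $c$, and (2.2) gives $\lambda'\gtrsim L^2$. For small $\epsilon$ this forces $\lambda'=\lambda$.

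For (ii), fix $\lambda>1$. By (1.4),

$$
\frac1L\log\limsup_{n\to\infty}\mathcal C(n,\lambda n,\epsilon)\to\theta(\lambda)\qquad(\epsilon\to0).
$$

The function $\theta$ is continuous and strictly decreasing. It takes the value $\vartheta$ exactly when $\omega=\vartheta/(1+\vartheta)$, that is, when $\lambda=\cot^2\frac{\pi\vartheta}{2(1+\vartheta)}$. The claim follows from the monotonicity of $\mathcal C$ in the degree. ∎
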